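# Repairing an Optimal Assignment on a Planar Road Network in Sublinear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $k$ workers must be assigned to $k$ jobs on a fixed planar road map with $n\ge k$ vertices, and that the cost of a pair is its travel distance. Closing one road can change every entry of the cost matrix. We give deterministic algorithms that report an exactly optimal assignment after each change to a road, for polynomially bounded nonnegative integer lengths. For two-way roads with symmetric lengths, the worst-case time per change is $(k+n^{6/7})\,n^{o(1)}$. This is almost optimal for $k\ge n^{6/7}$, because one change can reassign every worker. For arbitrary directed lengths the time is $(n^{2/3}+\sqrt{nk})\,n^{o(1)}$. For symmetric lengths that stay fixed, $O(n^3)$ preprocessing lets us solve any later instance in $k^{1+o(1)}\log^{O(1)}n$ time. The method compresses the reduced costs, to within a factor of two, into a sparse graph, and recompresses them as the dual variables improve.

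## 1 Introduction

The assignment problem asks for a cheapest one-to-one pairing of $k$ workers with $k$ jobs. The Hungarian method [16] can be implemented in $O(k^3)$ time. Mills-Tettey, Stentz and Dias [18] showed how to repair its solution in $O(k^2)$ time for each changed row or column. Their motivating example is a transportation system in which a road closes unexpectedly.

Counting changed rows does not capture that example. If many routes cross one bridge, closing the bridge changes every row. The repair then costs $O(k^3)$, and merely writing down the new matrix costs $k^2$. One can instead discard the matrix and solve a minimum-cost flow problem on the map, but that takes at least linear time in the size of the map.

We avoid both costs on planar maps. Assume that the map is fixed and has $n\ge k$ vertices, and that each direction of a road is either closed or has a nonnegative integer length bounded by $n^{O(1)}$. We prove three results, all exact, deterministic and worst-case.

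1. **Symmetric lengths, no changes.** After $O(n^3)$ preprocessing, any instance with $k$ workers and $k$ jobs can be solved in $k^{1+o(1)}\log^{O(1)}n$ time (Theorem 4).
2. **Symmetric lengths, with changes.** After $O(n^{11/7})$ preprocessing, a change to one road can be processed, and a new optimal assignment reported, in $(k+n^{6/7})\,n^{o(1)}$ time (Theorem 5).
3. **Directed lengths, with changes.** After near-linear preprocessing, the same task takes $(n^{2/3}+\sqrt{nk})\,n^{o(1)}$ time (Theorem 6).

All workers and jobs may move between reports at no extra cost. Both update bounds are polynomially smaller than $n$ whenever $k$ is. This range is the largest possible for an explicit assignment, since one change can force $k$ reassignments (Proposition 7). To our knowledge, no earlier exact algorithm is sublinear throughout this range.

## 2 Background

### 2.1 Terminology and Notation

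The *map* is a connected simple plane graph with $n$ vertices. Each direction of each edge is closed or has a length in $\{0,\dots,W\}$, where $W=n^{O(1)}$. The lengths are *symmetric* if the two directions always agree. Vertices holding a worker or a job are *terminals*.

We give a closed direction the length $n^2W+1$. An assignment that uses only open roads costs at most $n^2W$. So the optimum exceeds $n^2W$ exactly when there is no such assignment, and otherwise it is unaffected.

We write $d_P$ for distance in a connected subgraph $P$, and $d$ for distance in the map. All these distances are at most $D=n(n^2W+1)$. The least total distance of an assignment is $\mathrm{OPT}$. The notation $\tilde O$ hides factors $\log^{O(1)}n$, and $[L]=\{1,\dots,L\}$. We work on a word RAM with $O(\log n)$-bit words.

Given integer dual variables $p$, called *potentials*, an arc $(u,v)$ of cost $c$ has *reduced cost* $c^p=c+p(u)-p(v)$. The potentials are *feasible* if no reduced cost is negative. Their *value* is
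$$\mathrm{val}(p)=\sum_{\text{jobs }v}p(v)-\sum_{\text{workers }u}p(u).$$

### 2.2 Flows and Planar Decompositions

We use the following published results.

**(F1) Flows [3], building on [5].** Consider a graph with $m$ arcs, integer demands and capacities bounded by $U$, and integer costs bounded in absolute value by $C$. An integral minimum-cost flow can be found deterministically in $m^{1+o(1)}\log U\log C$ time.

Optimal potentials for an uncapacitated problem follow from a second call. In the residual graph of an optimal flow, join a new source to every node at cost zero. Send one unit to each node, with all capacities equal to the number of nodes. The support of this second flow reaches every node and lies on shortest paths. A search through it gives the distances from the source, which are optimal integer potentials.

**(F2) Divisions [14].** Given a connected plane graph with $m$ edges and an integer $1\le r<m$, one can in linear time partition its edges into connected *regions* of at most $r$ edges, with the following properties. Call a vertex a *boundary vertex* if it lies in several regions. Each region has $O(\sqrt r)$ boundary vertices, and they lie on $O(1)$ of its faces. The boundary sizes sum to $O(m/\sqrt r)$.

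This form follows from [14] by triangulating, dividing, deleting the added edges and taking connected components.

**(F3) Path separators [17, 22].** In a planar graph with a rooted spanning tree, one can find in linear time at most three root paths whose removal leaves components with at most half the vertices each.

**(F4) Distances from a face [13].** Given a plane digraph of size $m$ with nonnegative lengths and a chosen face, $O(m\log m)$ preprocessing supports distance queries from any vertex of that face to any vertex in $O(\log m)$ time. Reversing the arcs gives distances to the face.

**(F5) Davenport–Schinzel sequences [20].** Consider a sequence on $s$ symbols with no two equal neighbors. If its alternating subsequences $a,b,a,b,\dots$ have bounded length, then the sequence has length $O(s\log 2s)$.

### 2.3 Related Work

#### 2.3.1 Dynamic assignment.

Toroslu and Üçoluk [23] handle the arrival of one worker and one job. Mills-Tettey, Stentz and Dias [18] handle changed rows and columns. Morita et al. [19] also study primal-dual repair after local weight changes. These methods allow arbitrary costs, but they gain only when few rows or columns change.

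#### 2.3.2 Planar graphs.

Planar minimum-cost flow can be solved from scratch in near-linear expected time [7]. The case $k=1$ of our problem is the dynamic planar distance problem. The best known bound for its update and query time is $\tilde O(n^{2/3})$ [8, 13]; see [1, 6] for hardness and further discussion.

That bound comes from running Dijkstra's algorithm on tables of boundary-to-boundary distances. Such tables have also been used for matching [2] and for negative cycle detection [12]. With $k$ terminals, one such Dijkstra search takes $\tilde O(n^{2/3}+\sqrt{nk})$ time. Even the roughly $\sqrt k$ searches of a scaling algorithm [9] would give no sublinear bound for $k\ge\sqrt n$. Theorem 6 solves the whole assignment problem in almost the time of one search.

#### 2.3.3 Borrowed ideas.

Kaplan et al. [11] use balanced trees of envelopes to search Monge matrices. Repeatedly solving an approximate residual problem is a standard technique for shortest paths and transshipment [15, 21]. Cabello et al. [4] run almost-linear flow algorithms on compressed geometric graphs. The decomposition by shortest paths follows Thorup [22], and Lemma 3 is a standard noncrossing argument.

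Our contribution is to turn trees of envelopes into sparse flow networks that approximate *reduced* costs, and to build these networks without scanning the separators that they cross.

## 3 The Assignment Problem with Changing Road Lengths

We store tables describing the map and repair them when a road changes. The assignment is then computed from these tables. They are accessed through the following interface.

A **block** consists of vertex sets $S$ and $T$, which may overlap, and functions
$$f_u\ (u\in S),\qquad g_v\ (v\in T)$$
from $[L]$ to the nonnegative integers. Both $L$ and the function values are $n^{O(1)}$. The following operations must take $\tilde O(1)$ time.

- **(B1)** Evaluate a function at a point.
- **(B2)** Given two of the $f$'s or two of the $g$'s, split $[L]$ into at most three intervals, on each of which their difference is monotone.
- **(B3)** Given $u$, $v$ and an interval $I$, return $\min_{x\in I}\bigl(f_u(x)+g_v(x)\bigr)$.

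The block represents an arc from each $u\in S$ to each $v\in T$, of cost
$$c(u,v)=\min_{x\in[L]}\bigl(f_u(x)+g_v(x)\bigr).$$
Its *size* is $|S|+|T|$, regardless of $L$. One may think of $x$ as the point where a route crosses a separator.

A **network** has a set of map vertices, including the terminals, as its nodes. Its arcs are given explicitly or by blocks, and their costs are integers bounded by $n^{O(1)}$. Its size is the number of nodes and explicit arcs plus the sizes of its blocks. A network is **faithful** if:

- every arc $(u,v)$ costs at least $d(u,v)$; and
- from every worker $u$ to every job $v$ there is a walk of cost exactly $d(u,v)$.

For an integer $z>0$, let $\langle z\rangle$ be the largest power of two not exceeding $z$, and put $\lang 0\rangle=0$. Thus $z/2\le\langle z\rangle\le z$.

Figure 1 replaces a block by a sparse graph. It writes each reduced cost as a sum of nonnegative terms and rounds those terms separately, so cancellation cannot amplify the error.

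> **Compress**
>
> **Input:** A block, and potentials $p$ feasible on its arcs.
>
> **Output:** A directed graph on $S\cup T$ and new auxiliary nodes.
>
> 1. Put $f'_u=f_u+p(u)$ and $g'_v=g_v-p(v)$.
> 2. Build a balanced binary tree with leaf set $S$. Identify each tree node with the set $A$ of leaves below it, and let $F_A=\min_{u\in A}f'_u$.
> 3. From the leaves upward, compute a partition $\mathcal I_A$ of $[L]$ into intervals. A leaf has the single interval $[L]$. At any other node, $\mathcal I_A$ refines the partitions of both children, and on each of its intervals:
>    - $F_A$ equals one known function $f'_u$;
>    - $\langle F_{A'}-F_A\rangle$ is constant for each child $A'$.
> 4. Create a node $(A,I)$ for each $I\in\mathcal I_A$. Join each $u\in S$ to $(\{u\},[L])$ at cost zero. If $A'$ is a child of $A$ and $I\subseteq I'$, add the arc $(A',I')\to(A,I)$. Its cost is the value of $\langle F_{A'}-F_A\rangle$ on $I$.
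> 5. Repeat steps 2–4 for $T$ and the functions $g'_v$, using separate auxiliary nodes and reversing all arcs. Call the envelopes $G_B$ and the partitions $\mathcal J_B$.
> 6. For each $I\in\mathcal I_S$ and $J\in\mathcal J_T$ that intersect, add a *middle arc* $(S,I)\to(T,J)$ of cost $\min_{x\in I\cap J}\bigl(F_S(x)+G_T(x)\bigr)$.

*Figure 1: Compressing a block.*

> **Solve**
>
> **Input:** A faithful network.
>
> **Output:** An optimal assignment.
>
> 1. Choose a node $z$ and join it to and from every other node at cost $D$. Set $p=0$.
> 2. Build a graph $K_p$. Give each explicit arc its reduced cost, and replace each block by the output of **Compress**.
> 3. In $K_p$, find an uncapacitated minimum-cost flow with a unit supply for each worker and a unit demand for each job. Also find optimal potentials $q$.
> 4. If the flow has cost zero, extract an assignment from it and stop.
> 5. Replace $p$ by $p+q$ on the original nodes, subtract the new $p(z)$ from all potentials, and return to step 2.

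*Figure 2: Solving the assignment problem exactly.*

## 4 Example

Take one block with workers $u_1,u_2$, jobs $v_1,v_2$ and $L=2$. Let
$$f_{u_1}=(0,1),\quad f_{u_2}=(3,6),\quad g_{v_1}=(3,1),\quad g_{v_2}=(0,7).$$
The cost matrix is $\left(\begin{smallmatrix}2&0\\6&3\end{smallmatrix}\right)$, and its optimum is $5$.

At $p=0$, both root envelopes equal $(0,1)$. The excess of $f_{u_2}$ over its envelope is $(3,5)$, which rounds to $(2,4)$. The excesses of $g_{v_1}$ and $g_{v_2}$ round to $(2,0)$ and $(0,4)$. The middle arcs cost $0$ and $2$. The compressed graph therefore has distance matrix $\left(\begin{smallmatrix}2&0\\4&2\end{smallmatrix}\right)$, with optimum $4$.

Optimal potentials on $(u_1,u_2,v_1,v_2)$ are $(2,0,4,2)$. They leave the true reduced costs $\left(\begin{smallmatrix}0&0\\2&1\end{smallmatrix}\right)$. The second round has optimum $1$, and we may lower $p(u_2)$ by one. The third round finds a flow of cost zero, giving the assignment $u_1v_1,\ u_2v_2$.

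## 5 Proofs

### 5.1 Compression and Optimality

**Theorem 1.** *Let $p$ be integer potentials, bounded in absolute value by $n^{O(1)}$ and feasible on a block. In $\tilde O(|S|+|T|)$ time, Compress builds a graph of size $\tilde O(|S|+|T|)$ with nonnegative integer costs. For $u\in S$ and $v\in T$, let $\tilde c(u,v)$ be the least cost of a route from $u$ to $v$ through auxiliary nodes. Then*
$$\tfrac12\,c^p(u,v)\le\tilde c(u,v)\le c^p(u,v).$$

**Proof.** We first carry out step 3. Break ties between functions by a fixed order on $S$, so that each $x$ has one *owner* attaining $F_A(x)$.

Adding constants preserves (B2). Hence the winner between any two functions changes only $O(1)$ times along $[L]$. By (F5), the owner of $F_A$ changes $O(|A|\log 2|A|)$ times.

We compute these changes by merging the envelopes of the two children. On each interval where both children have a fixed owner, we compare the two owners using (B2) and binary search. We then combine adjacent intervals with the same owner.

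Now fix a child $A'$. On each interval where $A$ and $A'$ both have fixed owners, $F_{A'}-F_A$ is a nonnegative difference of two known functions. By (B2) it has at most three monotone pieces. On each piece its rounded value changes $O(\log n)$ times, and binary search finds these changes.

Thus $A$ introduces $\tilde O(|A|)$ new cut points. Including the cuts inherited from its descendants gives $|\mathcal I_A|=\tilde O(|A|)$. Each level of the tree therefore takes $\tilde O(|S|)$ time and space. Each auxiliary node on this side has at most two entering arcs. The same bounds hold for $T$.

There are fewer than $|\mathcal I_S|+|\mathcal J_T|$ middle arcs. On $I\cap J$ both envelopes have fixed owners, say $u_0$ and $v_0$. One use of (B3) therefore gives the cost of the middle arc. This cost is at least $c^p(u_0,v_0)\ge0$.

It remains to bound $\tilde c$. Let $\{u\}=A_0\subset A_1\subset\dots\subset A_h=S$ be the ancestors of $u$. For each $I\in\mathcal I_S$ there is exactly one route from $u$ to $(S,I)$. For every $x\in I$, its cost is
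$$a=\sum_{i=0}^{h-1}\bigl\langle F_{A_i}(x)-F_{A_{i+1}}(x)\bigr\rangle .$$
The unrounded terms are nonnegative and telescope, so
$$\tfrac12\bigl(f'_u(x)-F_S(x)\bigr)\le a\le f'_u(x)-F_S(x)\qquad(x\in I). \tag{1}$$
Likewise, the cost $b$ of the route from $(T,J)$ to $v$ satisfies
$$\tfrac12\bigl(g'_v(x)-G_T(x)\bigr)\le b\le g'_v(x)-G_T(x)\qquad(x\in J). \tag{2}$$

A route from $u$ to $v$ uses exactly one middle arc, say the one for $I$ and $J$. By (1) and (2), the route costs at most $f'_u(x)+g'_v(x)$ for every $x\in I\cap J$. Choosing the middle arc that contains a minimizer of $f'_u+g'_v$ gives $\tilde c(u,v)\le c^p(u,v)$.

Conversely, let $x^*$ attain the minimum defining the middle arc of any such route. Applying (1) and (2) at $x^*$ shows that the route costs at least
$$\tfrac12\bigl(f'_u(x^*)+g'_v(x^*)\bigr)\ge\tfrac12\,c^p(u,v).\qquad\square$$

**Theorem 2.** *Given a faithful network of size $N$, Solve returns an optimal assignment in $(N+k)^{1+o(1)}\log^{O(1)}n$ time.*

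**Proof.** The arcs added in step 1 preserve faithfulness. They also ensure that feasible potentials with $p(z)=0$ satisfy $|p(v)|\le D$. So all numbers stay polynomially bounded.

Suppose that $p$ is feasible, as it is initially. Define
$$\Delta(p)=\mathrm{OPT}-\mathrm{val}(p).$$
By faithfulness, the reduced distance in the network from a worker $u$ to a job $v$ is $d(u,v)+p(u)-p(v)$. Hence $\Delta(p)$ is the least total reduced distance of an assignment. In particular, it is a nonnegative integer.

Split any walk in $K_p$ at its original nodes. Each part is an explicit arc or one traversal of a compressed block. By Theorem 1, distances between original nodes in $K_p$ therefore lie between one half and one times the corresponding reduced distances. The optimal flow cost $\Delta'$ in step 3 thus satisfies
$$\tfrac12\Delta(p)\le\Delta'\le\Delta(p). \tag{3}$$

For each arc $(u,v)$ of the network, $K_p$ contains a route from $u$ to $v$ of cost at most $c^p(u,v)$. Since $q$ is feasible in $K_p$, we get $q(v)-q(u)\le c^p(u,v)$. Therefore $p+q$ is feasible in the network.

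Duality gives $\mathrm{val}(q)=\Delta'$, so
$$\Delta(p+q)=\Delta(p)-\Delta'\le\tfrac12\Delta(p).$$
Subtracting a constant from all potentials changes neither feasibility nor value. Since $\Delta(0)\le kD$, the algorithm stops after $O(\log n)$ rounds. At that point (3) gives $\Delta(p)=0$.

The final flow uses only arcs of cost zero. To extract an assignment, contract the strongly connected components of its support and process them in topological order. At each component, join the lists of workers that start there or arrive there. Give one worker to each job in the component. Split the remaining list among the outgoing arcs according to their flow values. Flow conservation makes the counts agree. With balanced search trees, extraction takes $\tilde O(N+k)$ time.

Each worker reaches its assigned job at cost zero in $K_p$. Its true reduced distance is then zero as well, by Theorem 1. The assignment therefore costs $\mathrm{val}(p)=\mathrm{OPT}$.

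Finally, each $K_p$ has $\tilde O(N)$ arcs. Capacities of $k$ lose nothing, because all its costs are nonnegative. Theorem 1 and (F1) give the stated time. $\square$

### 5.2 Distances Along a Face

The next lemma supplies property (B2). Call a cyclic sequence *cyclically unimodal* if it is nondecreasing from a minimum to a maximum and nonincreasing on the way back.

**Lemma 3.** *Let $P$ be a connected plane graph with a finite nonnegative length in each direction of each edge. Let $b_1,\dots,b_L$ be distinct vertices that occur in this order around a face. For any vertices $u,u'$, the sequence $d_P(u,b_x)-d_P(u',b_x)$ is cyclically unimodal. In particular, it splits into at most three monotone intervals.*

**Proof.** Write $\varphi(y)=d_P(u,y)-d_P(u',y)$. If $w$ lies on a shortest path from $u$ to $y$, the triangle inequality gives $\varphi(w)\le\varphi(y)$. If $w$ lies on a shortest path from $u'$ to $y$, it gives $\varphi(w)\ge\varphi(y)$. So, for any threshold $\theta$, each of the sets
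$$X=\{\varphi<\theta\},\qquad Y=\{\varphi>\theta\}$$
is empty or connected in the underlying graph.

If the sequence is not cyclically unimodal, then for some $\theta$ four of the $b_x$ alternate between $X$ and $Y$ around the face. Place a new vertex inside the face and join it to these four without crossings. Together with a path in $X$, the new vertex forms a cycle that separates the two vertices of $Y$. This cycle avoids $Y$, which contradicts the connectivity of $Y$. $\square$

### 5.3 Symmetric Lengths

**Theorem 4.** *Let $P$ be a connected subgraph of the map with $m$ vertices and symmetric lengths. After $O(m^3)$ preprocessing, given any $X\subseteq V(P)$, we can list blocks of total size $\tilde O(|X|)$ in $\tilde O(|X|)$ time, with the following property. For all $u,v\in X$, the cheapest represented arc from $u$ to $v$ costs exactly $d_P(u,v)$.*

*Consequently, if the whole map has fixed symmetric lengths, then after $O(n^3)$ preprocessing any instance with $k$ workers and $k$ jobs can be solved in $k^{1+o(1)}\log^{O(1)}n$ time.*

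**Proof.** *Decomposition.* Starting with $R=P$, apply (F3) to a shortest-path tree of $R$. Remove the resulting paths and recurse on the components. Each vertex belongs to $O(\log m)$ of the graphs $R$.

Fix such a graph $R$ and one of its separating paths $Q=(q_1,\dots,q_L)$. Cut the plane open along $Q$. Each edge and each inner vertex of $Q$ gets two copies, and every other edge at an inner vertex stays with the copy on its side. The resulting graph $R'$ is connected and plane. The two copies
$$Q^s=(q_1^s,\dots,q_L^s),\qquad s\in\{1,2\},$$
share their ends and bound a new face. If $L=1$, take $R'=R$.

Choose a copy $\hat u$ in $R'$ of every vertex $u$ of $R$. For each pair $(s,t)\in\{1,2\}^2$, define
$$f_u(x)=d_{R'}(\hat u,q_x^s),\qquad g_v(x)=d_{R'}(\hat v,q_x^t).$$
Lemma 3 shows that the differences required by (B2) have at most three monotone pieces.

*Preprocessing.* Tabulate these functions. For every pair of vertices of $R$, store the monotone pieces required by (B2). Also store a range-minimum tree on $f_u+g_v$, which provides (B3). This takes $O(L)$ time per pair, and hence $O(|V(R)|^3)$ time per path. The component sizes halve at each level, so the total is $O(m^3)$.

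*Listing the blocks.* Given $X$, visit each $R$ that meets $X$. For each of its separating paths, list the four blocks above with $S=T=X\cap V(R)$. Their total size is $O(|X|\log m)$, and their operations use the stored tables.

*Correctness.* Walks in $R'$ project to walks of equal length in $R$. By symmetry, $f_u(x)+g_v(x)$ is therefore the length of a walk from $u$ to $v$. So no represented arc is cheaper than $d_P(u,v)$.

For the converse, take a shortest simple path from $u$ to $v$ in $P$. Let $R$ be the deepest graph of the recursion that contains it. The path meets one of the separating paths $Q$ of $R$. Let $q_i$ and $q_j$ be its first and last vertices on $Q$.

The initial segment lifts to a path in $R'$ from $\hat u$ to some $q_i^s$. Continue along $Q^s$ to $q_j^s$. Since $Q$ is a shortest path in $R$ and lengths are symmetric, this continuation costs $d_R(q_i,q_j)$. The final segment, reversed, lifts to a path from $\hat v$ to some $q_j^t$. In the block for $(s,t)$ we therefore have
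$$f_u(j)+g_v(j)\le d_P(u,v).$$

For the last assertion, take $P$ to be the whole map and $X$ to be the terminals. The blocks form a faithful network of size $\tilde O(k)$, and Theorem 2 applies. $\square$

**Theorem 5.** *Suppose the lengths are symmetric. After $O(n^{11/7})$ preprocessing, a change to one road can be processed in $O(n^{6/7})$ time. At any time, an optimal assignment for any $k\le n$ workers and $k$ jobs can be reported in $(k+n^{6/7})\,n^{o(1)}$ time.*

**Proof.** Apply (F2) with $r=\lceil n^{2/7}\rceil$, and preprocess each region by Theorem 4. The regions partition the edges, so this takes $O(nr^2)=O(n^{11/7})$ time. A changed road lies in one region, and we preprocess that region again in $O(r^3)=O(n^{6/7})$ time.

To report an assignment, let $X_P$ consist of the boundary vertices and terminals of a region $P$. A terminal that is not a boundary vertex lies in only one region. Hence
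$$\sum_P|X_P|=O(n/\sqrt r+k)=O(n^{6/7}+k).$$

Form a network from the blocks that Theorem 4 supplies for all the sets $X_P$. No arc is cheaper than the corresponding distance in the map. A shortest path between terminals splits at boundary vertices into segments, each lying in one region $P$ with both ends in $X_P$. Each segment is represented by an arc of no greater cost. The network is therefore faithful, and Theorem 2 completes the proof. $\square$

### 5.4 Directed Lengths

A directed shortest path may cross another shortest path many times, so the proof of Theorem 4 does not extend. We instead use blocks between boundary vertices only.

**Theorem 6.** *Allow the two directions of each road to have different lengths. After $\tilde O(n)$ preprocessing, a change to one road can be processed in $\tilde O(n^{2/3})$ time. At any time, an optimal assignment for any $k\le n$ workers and $k$ jobs can be reported in $(n^{2/3}+\sqrt{nk})\,n^{o(1)}$ time.*

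**Proof.** *Blocks for a region.* Let $C$ be a region with boundary $\partial C$. Build (F4), in both directions, for each of the $O(1)$ faces that carry $\partial C$. For one such face, list its boundary vertices once each, in facial order, as $b_1,\dots,b_L$. Take $S=\partial C$ and $T=\{b_1,\dots,b_L\}$, and define
$$f_u(x)=d_C(u,b_x),\qquad g_{b_y}(x)=(D+1)\,|x-y|.$$

Since $0\le f_u\le D$, the sum $f_u+g_{b_y}$ increases strictly as $x$ moves away from $y$. Its minimum on an interval is attained at the point nearest to $y$. This proves (B3) and shows that $c(u,b_y)=d_C(u,b_y)$. Tabulating the $f$'s gives (B1). The difference of two $g$'s is monotone.

For (B2) it remains to find the monotone pieces of $\varphi=f_u-f_{u'}$. Store the increment strings $\bigl(f_u(x+1)-f_u(x)\bigr)_x$, with forward and backward longest-common-extension indexes [10]. These take $\tilde O(|\partial C|^2)$ time to build. They locate the first and last nonzero increments of $\varphi$ in any interval $[a,b]$ in $\tilde O(1)$ time.

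If there are no such increments, then $\varphi$ is constant on $[a,b]$. Otherwise, we claim that $\varphi$ is monotone there exactly when those two increments and $\varphi(b)-\varphi(a)$ have the same strict sign.

Necessity is clear. For sufficiency, suppose that all three are positive but some increment in between is negative. By Lemma 3, every increment on the complementary cyclic arc from $b$ to $a$ is then nonnegative. This gives $\varphi(a)\ge\varphi(b)$, a contradiction. The negative case is symmetric.

Binary search with this test finds a longest monotone prefix. By Lemma 3, at most three successive prefixes cover $[L]$. This proves (B2).

We have obtained $O(1)$ blocks of total size $O(|\partial C|)$ that represent all boundary-to-boundary distances in $C$. They take $\tilde O(|E(C)|+|\partial C|^2)$ time to build.

*The hierarchy.* For each power of two $\rho\le n^{2/3}$, keep the following hierarchy. Divide the map by (F2) with parameter $\rho$. Recursively divide every region with $m\ge2$ edges, using parameter $\lfloor m/2\rfloor$. In each division, boundary vertices are defined relative to the graph being divided. Build the structures above for every region.

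Each level partitions a subset of the edges. When a region with $m$ edges is divided, the squares of its children's boundary sizes sum to $O(m)$. The total preprocessing time is thus $\tilde O(n)$.

A road lies in at most one region at each level, and the size bounds halve from level to level. Rebuilding the regions containing it takes $\tilde O(\rho)$ time. Summing over $\rho$ gives $\tilde O(n^{2/3})$.

*The network.* Given the terminals, choose $\rho$ within a factor of two of $\min(n^{2/3},n/k)$. Call every terminal *live* in the whole map. A terminal live in $P$ remains live in a child $C$ if it lies in $C\setminus\partial C$. So it is live in at most one region at each level.

For the whole map, and for every region $P$ with a live terminal, add the following to the network:

- the blocks of every child of $P$;
- arcs in both directions between each terminal live in a child $C$ and each vertex of $\partial C$, with the distances in $C$ given by (F4) as costs;
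- if $P$ is a single edge, the two arcs of that edge.

The whole map contributes $O(n/\sqrt\rho+k\sqrt\rho)$ to the size. A region with $m$ edges contributes $O(\sqrt m)$ per live terminal. Summing the geometric series for each terminal gives
$$N=O(n/\sqrt\rho+k\sqrt\rho)=O(n^{2/3}+\sqrt{nk}).$$
The network can be listed in $\tilde O(N)$ time.

Every arc has the cost of a walk in the map. We show by induction that terminals $u,v$ live in $P$ are joined by a network walk of cost at most $d_P(u,v)$. This is clear if $P$ is a single edge or if $u=v$.

Otherwise, take a shortest path from $u$ to $v$ in $P$. If it avoids all boundary vertices of the division of $P$, then it lies in one child, where both ends are live, and induction applies. If it meets the boundary, split it at every boundary vertex. Each segment between boundary vertices is represented by a block. Any remaining initial or final segment is represented by an explicit arc.

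Applied to the whole map, this shows that the network is faithful. Theorem 2 gives the stated time. $\square$

### 5.5 The Number of Reassignments

**Proposition 7.** *For every $k\ge2$ and $n\ge2k$, there is a planar instance with symmetric lengths in which changing one road changes the job of every worker.*

**Proof.** Place workers and jobs alternately on a cycle with $2k$ vertices. Attach any remaining vertices as leaves. Give all edges length $2$, except for one cycle edge $e$ of length $1$.

Only two assignments pair every worker with a neighbor. The one using $e$ costs $2k-1$, and the other costs $2k$. A nonadjacent worker and job are at distance at least $5$, so every other assignment costs more than $2k$.

Now raise the length of $e$ to $3$. The first assignment costs $2k+1$, and the second becomes the unique optimum. The two share no pair. Returning $e$ to length $1$ reverses the change, so it can be repeated indefinitely. $\square$

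Any algorithm that explicitly maintains the assignment therefore needs $\Omega(k)$ time per change, even amortized.

## 6 Comparison of Bounds

The table gives the better of Theorems 5 and 6 for one road change followed by one report. Factors $n^{o(1)}$ are omitted.

| Number of workers | Symmetric lengths | Directed lengths |
|---|---|---|
| $k\le n^{1/3}$ | $n^{2/3}$ | $n^{2/3}$ |
| $n^{1/3}\le k\le n^{5/7}$ | $\sqrt{nk}$ | $\sqrt{nk}$ |
| $n^{5/7}\le k\le n^{6/7}$ | $n^{6/7}$ | $\sqrt{nk}$ |
| $n^{6/7}\le k\le n$ | $k$ | $\sqrt{nk}$ |

In the first row, maintaining an entire optimal assignment almost matches the best known time for maintaining one distance. In the last row, the symmetric bound almost matches Proposition 7. Row-by-row repair takes $O(k^3)$ time when all rows change, and solving the flow problem on the whole map takes $\Omega(n)$ time.

## 7 Conclusions

On a fixed planar map with polynomially bounded nonnegative integer lengths, an optimal assignment can be restored after any road change in polynomially sublinear time, provided that $k\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. The time does not depend on how many entries of the cost matrix change. With symmetric lengths and $k\ge n^{6/7}$, it is almost the time needed to write down the answer.

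The bounds are asymptotic. They rely on an almost-linear flow algorithm, and we have not implemented the method. We leave open whether $(k+n^{2/3})\,n^{o(1)}$ time is achievable, whether directed lengths admit an almost-linear dependence on $k$, and whether the optimal cost alone can be maintained in sublinear time when $k=\Theta(n)$.
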